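\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem}
\newtheorem*{defn}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Third-order input limits can split the feasible step durations into infinitely many intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies the set of durations in which a single-input linear plant can be steered between two states when the input and its first $k$ derivatives are bounded. For the one-dimensional Linear Inverted Pendulum and $k=0$, this set is known to consist of at most two intervals. We determine the orders $k$ at which finiteness survives. If $k\le2$ and the spectrum is real, the number of intervals is bounded in terms of the order of the plant. If $k=3$, every controllable plant of order at least two admits (non-symmetric) bounds and boundary states for which infinitely many feasible intervals accumulate at a finite duration. This covers the pendulum with any foot length and any jerk limit, under suitable rate and acceleration limits, and box-constrained integrator chains of every order from five on. The proof balances a smooth fourth-order gain against the oscillating cost of cutting a chattering arc short. Euler splines settle $k\ge4$. Thus, for a controllable plant of order at least two with real spectrum, finiteness holds for all bounds and boundary states if and only if $k\le2$.
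\end{abstract}

\section{INTRODUCTION}
A walking robot that adapts its timing must know in which durations the current step can be completed. Brunet, P\'etriaux, Di~Meglio and Petit~\cite{brunet} met this question in exoskeleton rehabilitation, where the patient requests a duration and the planner returns the nearest feasible one. For the one-dimensional Linear Inverted Pendulum (LIP) with a bounded Center of Pressure (CoP), they proved that the feasible durations form at most two intervals. This supports a bisection method, later validated experimentally~\cite{brunet2}.

The same set appears in online trajectory generation, where several axes must reach their targets simultaneously. Kr\"oger and Wahl~\cite{kroeger} call its gaps inoperative time intervals. A jerk-limited axis has at most two of them, and the axes are synchronized by listing and sorting their endpoints~\cite{ruckig}. Both methods rely on there being few intervals, or at least finitely many.

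The CoP of~\cite{brunet} may jump. A physical actuator also limits the derivatives of the input, and one would like to know what remains of the interval structure under such limits.

It is known that a third-order state constraint can make optimal controls chatter. The first example is due to Robbins~\cite{robbins}; see~\cite{zelikin} for the general theory. Wang et al.~\cite{wang} computed the chattering arc of the box-constrained fourth-order integrator, and our construction starts from their solution. Reachable sets that are not subanalytic are also known~\cite{loj}. Chattering alone does not fragment the feasible durations, however. When the target is an equilibrium, they form a half-line or the empty set, whatever the optimal control does. We know of no earlier example, for a single-input linear plant with box constraints, in which their components accumulate at a finite duration.

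This article shows that such an accumulation occurs for every controllable single-input plant of order at least two, the LIP included, when the input and its first three derivatives are suitably bounded. The boundary states are specially chosen, and the rate limit is much tighter in one direction than in the other. Three derivatives are needed: with at most two, and a real spectrum, the number of intervals is uniformly bounded.

The mechanism is as follows. An extremal input comes to rest at the edge of the foot through infinitely many rebounds. Stopping it a time $\eps$ early has a cost of order $\eps^4$, and we prove that the ratio of this cost to $\eps^4$ oscillates. We then choose the boundary states so that the rest of the trajectory gains a constant times $\eps^4$, the constant lying within the range of the oscillation. Gain and cost overtake each other infinitely often.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:main} describes the chattering arcs and states Theorem~\ref{main}, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:num} draws the consequences for replanning algorithms.

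\section{LIP model with a limited actuator and feasibility}\label{sec:model}
\subsection{The model}
Along one horizontal axis, the LIP is $\ddot c=\omega^2(c-u)$, where $c$ is the Center of Mass and $u$ the CoP. It is a controllable instance of
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R,
\end{equation}
with $n=2$ and eigenvalues $\pm\omega$. An input is \emph{admissible} if it belongs to $W^{k,\infty}$ and
\begin{equation}\label{box}
m_j\le u^{(j)}\le M_j,\qquad j=0,\dots,k.
\end{equation}
Here $m_0<M_0$, and $m_j<0<M_j$ for $j\ge1$. For the LIP, $[m_0,M_0]$ is the foot. The full state is $X=(x,u,\dots,u^{(k-1)})$.

\subsection{Feasibility criterion}
\begin{defn}
A duration $T>0$ is \emph{feasible} if an admissible input steers $X(0)=X^0$ to $X(T)=X^f$. The set of feasible durations is denoted $\mT(X^0,X^f)$, or $\mT$.
\end{defn}
The setting of~\cite{brunet} is the LIP with $k=0$. If~\eqref{plant} is a chain of $n$ integrators, then $X$ is the state of a box-constrained chain of order $n+k$. The jerk-limited axis of~\cite{ruckig} corresponds to $n=1$, $k=2$.

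\subsection{Problem statement}
Replanning consists in projecting a requested duration onto $\mT$. Below, intervals may be unbounded or reduced to a point.
\begin{problem}
For which $k$ is $\mT$ a finite union of intervals, whatever the bounds and the boundary states?
\end{problem}

\section{Chattering arcs and main result}\label{sec:main}
In this section, $y\ge0$ stands for the distance of the input to its lower bound, scaled so that $|y'''|\le1$. We call $(y,y',y'')$ the \emph{jet} of $y$.

\subsection{Definitions}
For $0\le r\le1/5$, the \emph{arch} $Y_r$ starts from the jet $(0,0,1)$, has jerk $-1,+1,-1$ on $(0,s_1)$, $(s_1,s_2)$, $(s_2,\tau)$, and ends with the jet $(0,0,r)$. With $w=s_2-s_1$, the three end conditions are equivalent to
\begin{equation}\label{arch}
\begin{gathered}
\tau=1+2w-r,\qquad s_1=1+\frac w2+\frac{1-r^2}{4w},\\
12w^4=24(1+r^2)w^2+16(1-r^3)w+3(1-r^2)^2.
\end{gathered}
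\end{equation}
The quartic has one positive root, which is simple and exceeds $\sqrt2$. Hence $1<s_1<s_2<\tau$, and these times are analytic in $r$. The signs of $Y_r''$ are $+,-,+$. Therefore $Y_r\ge0$, and $Y_r'\le1/2$ with equality at $t=1$.

A sequence of ratios $(r_i)_{i\ge0}$ defines a \emph{chain} by $a_0=1$, $c_0=0$ and
\begin{gather*}
a_{i+1}=r_ia_i,\qquad c_{i+1}=c_i+a_i\tau(r_i),\\
y(t)=a_i^3\,Y_{r_i}\big((t-c_i)/a_i\big)\quad\text{on }[c_i,c_{i+1}].
\end{gather*}
The $c_i$ are the \emph{contacts}. Either all ratios are positive, or the chain is \emph{finite} and stops with its first zero ratio. In both cases we extend $y$ by zero after its end time.

Let $q$ be a positive continuous weight. A \emph{certificate} of a chain $\bar y$ is a $C^1$ function $p$, defined up to the end time, such that
\[
p'''=q-\sum_i\nu_i\delta_{c_i},\qquad \nu_i>0,\qquad \bar y'''=\sgn p,
\]
the sum running over the interior contacts. On any subinterval, integration by parts gives
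\begin{equation}\label{green}
\int qz=\big[p''z-p'z'+pz''\big]-\int pz'''+\sum_i\nu_iz(c_i).
\end{equation}
If $z=y-\bar y$ with $y\ge0$ and $|y'''|\le1$, the last two terms equal
\begin{equation}\label{gap}
\int\big(|p|-py'''\big)+\sum_i\nu_iy(c_i).
\end{equation}
We call~\eqref{gap} the \emph{excess} of $y$ on that subinterval. All its terms are nonnegative.

\subsection{Preliminary results on arches}
\begin{lemma}\label{sign}
Let $p$ be $C^1$ along a chain. Assume that on each arch $p'''=q$, that $p$ vanishes at the two switches, and that $p\le0$ at the right end. Then $p$ is a certificate.
\end{lemma}
\begin{proof}
On an arch with switches $s_1,s_2$, write $p=(t-s_1)(t-s_2)\,p[s_1,s_2,t]$. The divided difference increases strictly with $t$, so it is negative before the right end. This gives the signs $-,+,-$. If $\nu_i\le0$, then $p''$ increases strictly over two consecutive arches, and $p$ has at most three zeros there. But it has four.
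\end{proof}

Consider the weight $q=1$. By~\eqref{arch}, $(s_1-1)(s_2-1)>1$, so we may define $s_3>0$ and a cubic $P_r$ by
\[
\frac1{s_1}+\frac1{s_2}+\frac1{s_3}=1,\qquad P_r(t)=\frac16\prod_{j=1}^3(t-s_j).
\]
The Hamiltonian $Y_r-P_r''Y_r'+P_r'Y_r''-P_rY_r'''$ is constant along the arch, and our choice of $s_3$ is the one that makes it vanish. At the two ends this reads
\begin{equation}\label{ham}
P_r'(0)+P_r(0)=0,\qquad rP_r'(\tau)+P_r(\tau)=0.
\end{equation}
Put $F(r)=P_r(0)<0$, $G(r)=P_r(\tau)$, $\Gamma(r)=G(r)/r^3$ and $\ell(r)=\int_0^\tau Y_r$.

\begin{lemma}\label{twist}
On $[0,1/5]$ one has $\tau'\ge-1$, $\ell'=G$ and $F=rG-4\ell$. Moreover $G(0)=0$, and for $r>0$,
\[
G<0,\qquad F'>0,\qquad \Gamma'=F'/r^4.
\]
\end{lemma}
\begin{proof}
Let $d_j=\tau-s_j$. Differentiating the end conditions in $r$ gives $s_j'=v/d_j^2$ for $j=1,2$, where
\[
2v\big(d_2^{-1}-d_1^{-1}\big)=-r\tau',\qquad 2v\big(d_2^{-2}-d_1^{-2}\big)=1+\tau'.
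\]
Thus $v$ is a positive multiple of $r$, and $\tau'\ge-1$.

By~\eqref{ham}, $G(0)=0$. For $r>0$, the inequality $s_3\le\tau$ would give $P_r(\tau)\ge0$ and $P_r'(\tau)>0$, contradicting~\eqref{ham}. Hence $s_3>\tau$ and $G<0$. Since $\sum_js_j'/s_j^2=0$,
\[
\frac{F'}F=\sum_{j=1}^3\frac{s_j'}{s_j}=\sum_{j=1}^2\frac{s_j'(s_j-s_3)}{s_j^2}<0.
\]

Finally, apply~\eqref{green} with $p=P_r$ to $z=\partial_rY_r$ and to $z=3Y_r-tY_r'$. In both cases $z'''$ is a measure carried by $\{s_1,s_2\}$, where $P_r=0$. The jets at $0$ are $(0,0,0)$ and $(0,0,1)$. The jets at $\tau$ are $(0,-r\tau',1+\tau')$ and $(0,-r\tau,r+\tau)$. With~\eqref{ham}, we get $\ell'=G$ and $4\ell=rG-F$. Hence $F'=rG'-3G=r^4\Gamma'$.
\end{proof}

We use the following fact from~\cite[Theorem~4, equations (15)--(16)]{wang}. There is $\alpha=0.16606\ldots$, with
\[
\tau_\infty\triangleq\tau(\alpha)/(1-\alpha)=5.0938\ldots,
\]
and a cubic $P$ with $P'''=1$, vanishing at the switches of $Y_\alpha$, such that $P(\tau)=\alpha^3P(0)$ and $P'(\tau)=\alpha^2P'(0)$.

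The Hamiltonian of this cubic equals $\alpha^3$ times itself. So $P=P_\alpha$ and
\begin{equation}\label{fixed}
\Gamma(\alpha)=F(\alpha).
\end{equation}
The chain $y^*$ with all ratios equal to $\alpha$ therefore has a certificate $p^*$ for $q=1$, made of scaled copies of $P_\alpha$. We extend both to negative times by self-similarity. Their contacts and masses are denoted $c_i^*$ and $\nu_i^*$, $i\in\mathbb Z$.

\subsection{Main result}
\begin{theorem}[Description of $\mT$]\label{main}
Consider~\eqref{plant}--\eqref{box}.

\emph{i)} Let $k\le2$ and let $A$ have real spectrum. Then $\mT$ is a union of at most $N(n)$ intervals, where $N(n)$ depends only on $n$.

\emph{ii)} Let $k=3$, $n\ge2$, and let $(A,B)$ be controllable. Fix $M_0>0$, $m_1<0$ and $M_3=-m_3$. Whenever $M_2=-m_2$ and $M_1/M_2^2$ are small enough, there exist $m_0<0$, $X^0$ and $X^f$ such that $\mT$ has infinitely many connected components of positive length, accumulating at a finite duration. If $A$ is invertible, as for the LIP, the same holds with any $m_0<M_0$ fixed in advance.

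\emph{iii)} Let $k\ge4$ and let $A$ have real spectrum. There are symmetric bounds and a state $X$ with $\mT(X,X)=\{2,4,6,\dots\}$.
\end{theorem}

For a controllable plant of order at least two with real spectrum, the answer to the Problem is thus $k\le2$. Part \emph{ii)} is the substance of the theorem. Part \emph{i)} follows the o-minimal approach to reachability~\cite{lps,dantam}. Part \emph{iii)} is a form of the classical rigidity of Euler splines in the Landau--Kolmogorov problem~\cite{schoenberg,deboor}, of which we include a short proof.

\section{Proof of Theorem~\ref{main}}\label{sec:proof}
Part \emph{i)} is proved in Section~\ref{sec:low}, part \emph{ii)} in Sections~\ref{sec:cut}--\ref{sec:end}, and part \emph{iii)} in Section~\ref{sec:high}. The letters $C,C'$ denote positive constants that may change from line to line.

\subsection{Finiteness for $k\le2$}\label{sec:low}
\begin{lemma}\label{envelope}
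Let $k\le2$ and let $u$ be admissible on a compact interval. There is an admissible $\bar u\ge u$ with the same derivatives of orders $0,\dots,k-1$ at both ends, which is piecewise quadratic with at most $N_0$ pieces. The constant $N_0$ is absolute. The same holds with $\bar u\le u$.
\end{lemma}
\begin{proof}
For $k=0$, take $M_0$. For $k=1$, take the minimum of $M_0$, the line of slope $M_1$ through the left end, and the line of slope $m_1$ through the right end.

Let $k=2$. Let $f_L$ start with the value and slope of $u$, and accelerate at $M_2$ until its slope saturates at $M_1$. Define $f_R$ in the same way backward from the right end, its slope saturating at $m_1$. Then $u\le f\triangleq\min(f_L,M_0,f_R)$. Let $\bar u$ be the largest function below $f$ such that $\bar u-m_2t^2/2$ is convex. Since $u\le\bar u\le f$, it has the right end values and slopes, and it lies in $[m_0,M_0]$.

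Where $\bar u=f$, it touches one of three $C^1$ functions from below. By convexity it is differentiable there, with a slope in $[m_1,M_1]$. Elsewhere $\bar u''=m_2$. Thus $\bar u$ is $C^1$ and obeys the slope bounds. The set $\{\bar u=f\}$ is semialgebraic of bounded complexity, so the number of pieces is bounded. On each piece $\bar u''\in\{m_2,0,M_2\}$. The second assertion is symmetric.
\end{proof}

The values of $x(T)$ produced by admissible inputs with the prescribed end data form a compact convex set, possibly empty. So $T\in\mT$ if and only if, for every $\lambda\in\R^n$, one of these inputs gives $\lambda^\top(x(T)-x^f)\ge0$.

The weight $\lambda^\top e^{A(T-t)}B$ changes sign at most $n-1$ times. Applying Lemma~\ref{envelope} between sign changes, we may restrict to piecewise quadratic inputs with at most $nN_0$ pieces. Since $A$ has one of finitely many real Jordan types, the criterion becomes a single first-order formula of the real exponential field in $T$ and the data. This structure is o-minimal~\cite{wilkie}, and in an o-minimal structure the members of a definable family have a uniformly bounded number of components~\cite[Ch.~3]{vdd}. This proves \emph{i)}.

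\subsection{The cost of cutting a chain short}\label{sec:cut}
For a finite chain $y$, let $\sigma(y)$ be $\tau_\infty$ minus its end time, and let $L(y)=\int_0^\infty(y-y^*)$. These are the time saved and the area lost with respect to $y^*$. Let $\mG(y)$ denote the excess~\eqref{gap} with respect to $p^*$ on the closed interval $[c^*_{-3},\tau_\infty]$.

\begin{lemma}[Oscillation]\label{osc}
There exist $R\in(0,9)$ and positive numbers $\eta$, $\xi_-$ and $\sigma_+<\xi_+$ with the following properties.

\emph{a)} Some finite chain has $\sigma>\xi_-$ and $L<(R-\eta)\xi_-^4$.

\emph{b)} The infimum of $\mG(y)$, over all $y\ge0$ with $|y'''|\le1$ that vanish after $\tau_\infty-\sigma_+$, exceeds $(R+\eta)\xi_+^4$.
\end{lemma}
\begin{proof}
Let $\kappa$ be the infimum of $L/\sigma^4$ over finite chains with $\sigma>0$. By~\eqref{green}, $L\ge\int_{\tau_\infty-\sigma}^{\tau_\infty}|p^*|$, so $\kappa>0$ by self-similarity. For $r=0$, \eqref{arch} gives $w<1.7$, $s_1<2$, $s_2<3.7$ and $s_3=\tau<4.4$. Thus the single arch $Y_0$ has $\sigma>0.69$ and $L<\ell(0)=s_1s_2\tau/24<1.4$. Hence $0<\kappa<7$.

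\emph{Step 1: certified finite chains.} For $0<r<\alpha$, Lemma~\ref{twist} gives
\[
\Gamma(\alpha)-\Gamma(r)\ge\alpha^{-4}\big(F(\alpha)-F(r)\big).
\]
In view of~\eqref{fixed}, we can therefore define $\rho_0=0$ and $\rho_{j+1}\in(0,\alpha)$ by $\Gamma(\rho_{j+1})=F(\rho_j)$. The same inequality shows that $F(\alpha)-F(\rho_j)=O(\alpha^{4j})$, whence $\alpha-\rho_j=O(\alpha^{4j})$.

Let $y_K$ be the chain with ratios $\rho_K,\dots,\rho_1,\rho_0$. The scaled cubics $P_{\rho_j}$ join continuously by construction, and with a continuous derivative by~\eqref{ham}. By Lemma~\ref{sign}, they form a certificate $p_K$.

Write $\sigma_K=\sigma(y_K)$ and $L_K=L(y_K)$. The function $\chi(r)=\tau(r)+r\tau_\infty$ is increasing, $\chi(\alpha)=\tau_\infty$, and
\[
\sigma_K=\chi(\alpha)-\chi(\rho_K)+\rho_K\sigma_{K-1}.
\]
As $\sigma_0>0$, the ratio $\sigma_K/\alpha^K$ stays between two positive constants.

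\emph{Step 2: these chains stay away from $\kappa$.} Let $K\ge1$ and replace $\rho_1$ by a variable $r$. With $a=\rho_K\cdots\rho_2$, the last two arches have duration $a(\tau(r)+r\tau(0))$ and area $a^4(\ell(r)+r^4\ell(0))$. At $r=\rho_1$ the duration has a positive derivative. The derivative of the area is $a^4(G(\rho_1)-\rho_1^3F(0))=0$.

Since $a$ is comparable to $\sigma_K$, taking $r=\rho_1-v$ with $v>0$ small gives
\[
L_K+Cv^2\sigma_K^4\ge\kappa\,\sigma_K^4(1+C'v)^4,
\]
with constants independent of $K$. Fixing a small $v$, we obtain $\kappa'>\kappa$ such that $L_K\ge\kappa'\sigma_K^4$ for all $K\ge1$.

\emph{Step 3: a bound for arbitrary functions.} Let $y\ge0$, with $|y'''|\le1$, vanish after $\tau_\infty-\sigma_K$. Put $z=y-y^*$, and let $\mathcal B(f)=f''z-f'z'+fz''$ at $t=0^+$. Apply~\eqref{green} on $t>0$ to $p^*$ and $y-y^*$, then to $p_K$ and $y-y_K$. The two chains have the same jet at $0$. Subtracting, we find that the part of $\mG(y)$ coming from $t>0$ is at least $L_K-\mathcal B(p_K-p^*)$.

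The jet of $p_K-p^*$ at $0^+$ is $O(\alpha^{4K})$. It is therefore the jet at $0$ of a spline
\[
f(t)=\tfrac12\sum_{i=-3}^{-1}f_i\,(t-c_i^*)_+^2,\qquad f_i=O(\alpha^{4K}).
\]
Integration by parts gives $\mathcal B(f)=\sum_if_iy(c_i^*)+\int_{c_{-3}^*}^0fz'''$. Hence
\begin{align*}
\mG(y)\ge L_K&+\sum_{i=-3}^{-1}(\nu_i^*-f_i)\,y(c_i^*)\\
&+\int_{c_{-3}^*}^0(p^*+f)(\sgn p^*-y''').
\end{align*}
For large $K$ the sum is nonnegative. The integrand is at least $-2|f|$, and it is nonnegative outside $\{|p^*|<|f|\}$. This set has measure $O(\alpha^{4K})$, because the zeros of $p^*$ are simple. Thus $\mG(y)\ge\kappa'\sigma_K^4-C\alpha^{8K}$.

To conclude, choose $R$ with $\kappa<R<\min(\kappa',9)$, and a finite chain with $\sigma>0$ and $L<R\sigma^4$. Choose $K$ so large that the last bound exceeds $R\sigma_K^4$, and set $\sigma_+=\sigma_K$. Take $\xi_-$ slightly below $\sigma$, $\xi_+$ slightly above $\sigma_+$, and $\eta$ small.
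\end{proof}

\subsection{Chains under a varying weight}
Let $\mQ$ be the Banach space of bounded holomorphic functions on $\{|t|<10\}$ that are real on the real axis.

\begin{lemma}\label{weight}
Every $q\in\mQ$ close to $1$ has an infinite chain $y$ with a certificate $p$, such that the following holds.

\emph{a)} The end time, the jet of $p$ at $0^+$ and the integrals $\int\phi y$ are analytic in $q$ and $\phi\in\mQ$.

\emph{b)} Shift and scale so that $c_i=0$ and $a_i=1$, and divide $q$ and $p$ by the value of $q$ at that contact. As $i\to\infty$, from the third preceding contact on, $y$, $p$ and the contacts tend uniformly to those of $y^*$, and the masses converge in $\ell^1$. Moreover, $a_i/\alpha^i$ has a positive limit. All these limits are uniform in $q$.
\end{lemma}
\begin{proof}
Let $(r_i)$ be close to the constant sequence $\alpha$ in $\ell^\infty$, and let $y$ be its chain. On arch $i$, define $p=a_i^3p_i((t-c_i)/a_i)$ by $p'''=q$, $p_i(s_1)=p_i(s_2)=0$ and
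\[
p_i'(0)+p_i(0)=-a_i^{-3}\int_{c_i}^\infty q'y.
\]
This determines $p_i$, since $s_1s_2\ne s_1+s_2$.

On each arch, $H=qy-p''y'+p'y''-py'''$ satisfies $H'=q'y$. So $H(t)=-\int_t^\infty q'y$ throughout the chain. On both sides of $c_i$ one has $H=a_ip'+p$. Therefore $p$ is $C^1$ as soon as it is continuous, that is, as soon as
\begin{equation}\label{match}
\Xi_i\triangleq r_i^{-3}p_i(\tau(r_i))-p_{i+1}(0)=0,\qquad i\ge0.
\end{equation}

On a small complex neighborhood of $(\alpha,1)$ in $\ell^\infty\times\mQ$, we have $|a_j/a_i|\le5^{i-j}$ for $j\ge i$, and $|c_i|<6$. The integral above is a sum over the arches $j\ge i$ of terms $O(|a_j|^4)$. So the $\Xi_i$ are holomorphic and uniformly bounded, and $\Xi$ is analytic with values in $\ell^\infty$.

For $q=1$, $\Xi_i=\Gamma(r_i)-F(r_{i+1})$. This vanishes at $\alpha$ by~\eqref{fixed}. By Lemma~\ref{twist}, its derivative there is $F'(\alpha)(\alpha^{-4}I-S)$, where $S$ is the left shift. This operator is invertible. The analytic implicit function theorem gives a locally unique solution $r(q)$ of~\eqref{match}. Each $p_i(\tau)$ is close to $G(\alpha)<0$, so Lemma~\ref{sign} applies. This proves \emph{a)}.

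The shifted sequence $(r_{i+j})_j$ solves~\eqref{match} for the weight $q(c_i+a_it)/q(c_i)$, which is within $O(a_i)$ of $1$ in $\mQ$. By uniqueness, all its ratios are within $O(a_i)$ of $\alpha$, and the corresponding functions $p_j$ are within $O(a_i)$ of $P_\alpha$ in $C^2$. Since $a_i\le5^{-i}$, \emph{b)} follows.
\end{proof}

\subsection{Normalization}\label{sec:norm}
Take a small $\delta$ as the unit of time and $M_3\delta^3$ as the unit of input. Keep the names $A,B$ for the rescaled plant, and use the basis $e_j=(-A)^jB$, $0\le j<n$. By the Cayley--Hamilton theorem, the matrix of $A$ tends to a nilpotent matrix $A_0$ as $\delta\to0$, with
\[
e^{-A_0t}B=\big(t^j/j!\big)_{0\le j<n}.
\]

We start the motion at a time $t_0<0$ and, from now on, call $T$ the final time. Write $u=y-\beta_0$. Let $\mY(T)$ be the set of functions $y$ on $[t_0,\infty)$ that have a prescribed jet at $t_0$, vanish on $[T,\infty)$, and satisfy
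\begin{equation}\label{cons}
y\ge0,\qquad y'\le a^2/2,\qquad|y''|\le M,\qquad|y'''|\le1.
\end{equation}
Put $\Phi(y)=\int_{t_0}^\infty e^{-At}B\,y\,dt$. The set $\mK(T)=\Phi(\mY(T))$ is compact and convex, and it increases with $T$.

Take $x^f=\beta_1e_0$. By variation of constants, the duration $T-t_0$ is feasible under~\eqref{cons} if and only if $g(T)\in\mK(T)$, where
\begin{equation}\label{target}
g(T)=\gamma+\int_1^Te^{-At}(\beta_0e_0+\beta_1e_1)\,dt.
\end{equation}
The vector $\gamma$ can be given any value through the choice of $x^0$.

Below, $M$, $t_0$ and the initial jet are fixed first. We then find $\gamma,\beta_0,\beta_1$ for every small $a>0$ and every $A$ close to $A_0$.

\subsection{A contact of order four}
In this subsection $A=A_0$ and $a=0$. A \emph{skeleton} is a function $y$ that vanishes after a time $t_4$, and whose second derivative is continuous and of the following form. Before a time $t_1$, it alternates between \emph{plateaus} at $\pm M$, joined by $n-2$ ramps of slope $\pm1$. The last plateau is at $+M$. It then has slope $-1,+1,-1$ on $(t_1,t_2)$, $(t_2,t_3)$, $(t_3,t_4)$. The ramps and these three intervals are the $n+1$ \emph{bang arcs}. We write $t^*=t_4$ for the end time.

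The base skeleton $\bar y$ depends on $\theta\in(0,2/3)$ and on a large number $\Lambda$. It has
\[
(t_1,t_2,t_3,t_4)=(-1,-\tfrac\theta2,\tfrac\theta2,1),\qquad M=2-2\theta.
\]
Its ramps are centered at $-\Lambda\zeta_i$, for distinct fixed $\zeta_i\in(1,3/2)$, and $t_0=-3\Lambda/2$. Here $\bar y''(t_2)=1-3\theta/2$ and $\bar y''(t_3)=1-\theta/2$, and the last plateau is about twice as long as everything before it, or longer. So $\bar y$ and nearby skeletons satisfy
\begin{equation}\label{strict}
0<y''<M\ \text{ on }(t_1,t_4),\qquad y'<0\ \text{ on }[t_0,t_4).
\end{equation}
We prescribe the jet of $\bar y$ at $t_0$, and take $\gamma=\Phi(\bar y)+\gamma_0e_0+\gamma_1e_1$, with $\Phi(\bar y)$ computed for $A_0$.

Given a skeleton, let $Q\ne0$ be a polynomial of degree at most $n+1$ with zero mean on every bang arc. It has one simple zero inside each bang arc and no other zero, so it is unique up to a factor. As $\Lambda\to\infty$, the zeros in the ramps go to $-\infty$. Normalized by $Q'''(0)=1$, $Q$ therefore tends to $\frac1{24}\frac d{dt}\prod_j(t-t_j)$. We call $q=Q''$ the \emph{weight} of the skeleton. It tends to $t-s$, where $s=\frac14\sum_jt_j$. Since all zeros of $Q$ are real and smaller than $t_4$, for large $\Lambda$ we have
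\begin{equation}\label{pos}
Q>0,\quad Q'>0,\quad q>0\qquad\text{on }[t_4,\infty).
\end{equation}

For $T$ near $1$, we look for a skeleton with the prescribed initial jet and a number $V$ such that
\begin{equation}\label{defV}
\Phi(y)=g(T)+Ve_1.
\end{equation}
We then impose, at some time $T=T^*$, the five conditions
\begin{equation}\label{tune}
V=V'=V''=V'''=0,\qquad t^*=T,
\end{equation}
where derivatives are taken in $T$. At such a time, put
\begin{equation}\label{ratio}
\mR=\frac{-V^{(4)}}{24\,q(T^*)\,(1-dt^*/dT)^4}.
\end{equation}

\begin{lemma}\label{contact}
For a suitable $\theta$ and all large $\Lambda$, equation~\eqref{defV} locally determines the skeleton and $V$ as analytic functions of $(T,\gamma_0,\gamma_1,\beta_0,\beta_1)$. System~\eqref{tune} has a solution in these five unknowns with invertible Jacobian. At this solution,
\begin{equation}\label{open}
\beta_0>0,\qquad dt^*/dT<1,\qquad|\mR-R|<\eta.
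\end{equation}
\end{lemma}
\begin{proof}
\emph{1) Case $n=2$.} Let $S_j=t_4^j-2t_3^j+2t_2^j-t_1^j$. A skeleton is
\[
y=\tfrac16\big[(t_4-t)_+^3-2(t_3-t)_+^3+2(t_2-t)_+^3-(t_1-t)_+^3\big].
\]
Prescribing its initial jet fixes $S_1,S_2,S_3$. Up to constants, the two components of $\Phi$ are then $\Phi_0=S_4/24$ and $\Phi_1=S_5/120$. By a Vandermonde determinant, $S_1,\dots,S_4$ are local coordinates, so~\eqref{defV} is regular. Since $\prod_j(t-t_j)$ vanishes at the knots, $dS_5/5=s\,dS_4$, that is, $d\Phi_1=s\,d\Phi_0$.

The condition $S_2=0$ lets us write
\[
t_{1,4}=Z/D_1\mp D_1,\qquad t_{2,3}=Z/D_2\mp D_2/2,
\]
with $(D_1,D_2,Z)=(1,\theta,0)$ at the base. Then $S_1=2(D_1-D_2)$, $s=\frac Z2(D_1^{-1}+D_2^{-1})$, and
\begin{align*}
S_3&=2D_1^3-D_2^3/2+6Z^2\big(D_1^{-1}-D_2^{-1}\big),\\
S_4&=8Z\big[D_1^2-D_2^2/4+Z^2\big(D_1^{-2}-D_2^{-2}\big)\big].
\end{align*}
Keeping $S_1$ and $S_3$ fixed gives $D_1-1=D_2-\theta=vZ^2+O(Z^4)$, where $v=4(1-\theta)/(\theta(4-\theta^2))$. Up to $O(Z^5)$,
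\begin{align*}
\frac{S_4}{24}&=\frac{4-\theta^2}{12}Z\Big[1+\Big(\frac{2(4-\theta)}{4-\theta^2}-\frac{1+\theta}\theta\Big)vZ^2\Big],\\
s&=\frac{1+\theta}{2\theta}Z\Big[1-\frac{1+\theta^2}{\theta(1+\theta)}vZ^2\Big].
\end{align*}
Eliminating $Z$ yields $\Phi_0(s)=\Phi_0(0)+\phi_1s+\phi_3s^3+O(s^5)$, with
\[
\phi_1=\frac{\theta(4-\theta^2)}{6(1+\theta)},\qquad\phi_3=\frac{16\,\theta^3(1-\theta)}{(4-\theta^2)(1+\theta)^4}.
\]
Also, $dt_4/ds=2\theta/(1+\theta)$ at $s=0$.

From~\eqref{target} and~\eqref{defV}, $ds/dT=\beta_0/\Phi_0'(s)$ and
\begin{gather*}
V'=\beta_0(s-T)-\beta_1,\qquad V''=\beta_0^2/\Phi_0'-\beta_0,\\
V'''=-\beta_0^3\,\Phi_0''/(\Phi_0')^3.
\end{gather*}
Thus~\eqref{tune} holds for $T^*=1$, $\gamma_0=\gamma_1=0$ and $\beta_0=-\beta_1=\phi_1$, with $s=0$. Use $s$ as an unknown in place of $\gamma_0$. The Jacobian of $(V''',t^*-T,V'',V',V)$ with respect to $(s,T,\beta_0,\beta_1,\gamma_1)$ is triangular. Its diagonal is nonzero because $\phi_3\ne0$.

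At this solution, $ds/dT=1$ and $V=-\frac14\phi_3(T-1)^4+\cdots$. Hence $1-dt^*/dT=(1-\theta)/(1+\theta)$ and
\[
\mR=\frac{4\theta^3}{(4-\theta^2)(1-\theta)^3}.
\]
This goes from $0$ to $9$ as $\theta$ goes from $0$ to $2/3$. We choose $\theta$ so that $\mR=R$.

\emph{2) Case $n>2$.} Let $N_j=\int_{t_0}^\infty t^j(y-\bar y)''dt/j!$. The initial conditions read $N_0=N_1=0$, and then $\Phi(y)-\Phi(\bar y)=(N_2,\dots,N_{n+1})$. The vector $g(T)-\Phi(\bar y)$ does not depend on $\Lambda$. Neither does the contribution of $t_1,\dots,t_4$ to $N_j$.

Place the centers of the ramps at $-\Lambda\zeta_i+\Lambda^{-4}v_i$. Their contribution to $N_j$ is
\[
\Lambda^{j-4}\Big(\frac{2M}{j!}\sum_i\pm(-\zeta_i)^jv_i+O(1/\Lambda)\Big),
\]
where the signs depend only on $i$. For $j\ge4$, divide the equation for $N_j$ by $\Lambda^{j-4}$. All the equations are then polynomial in $1/\Lambda$. At $1/\Lambda=0$, those with $j\le3$ are the equations of the case $n=2$. The other $n-2$ determine the $v_i$ through an invertible Vandermonde matrix.

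So $V$ and $t^*$ are analytic in $1/\Lambda$ and the five unknowns, and reduce to the case $n=2$ at $1/\Lambda=0$. The weight converges too. The implicit function theorem, applied to~\eqref{tune}, gives the conclusion.
\end{proof}

We now fix $\theta$ and $\Lambda$. Write the weight of the skeleton found at $T^*$ as $(\lambda^0)^\top e^{-A_0t}B$. The vector $\lambda^0$ lies in the hyperplane $\Pi=\{\lambda:\lambda^\top e_1=1\}$.

\subsection{Attaching a chain to the skeleton}
For $\lambda\in\R^n$, let $q=\lambda^\top e^{-At}B$, so that $\lambda^\top\Phi(y)=\int qy$. We may assume that $t_4<2$.

\begin{lemma}\label{attach}
For $(a,A,\lambda)$ near $(0,A_0,\lambda^0)$ with $a>0$, there is a minimizer $y_\lambda$ of $\int qy$ over $\mY(2)$ that ends with a scaled chain of Lemma~\ref{weight}. It has the following properties.

\emph{a)} For $y\in\mY(2)$, $\int q(y-y_\lambda)$ is at least the excess of $y$ from the contact $c_1$ of that chain on.

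\emph{b)} Its end time $t^*(\lambda)$ and $\Phi(y_\lambda)$ are analytic in $(a,A,\lambda)$, including at $a=0$, where $y_\lambda$ becomes a skeleton.

\emph{c)} The function $h(\lambda)=\lambda^\top\Phi(y_\lambda)$ has gradient $\Phi(y_\lambda)$. Its Hessian has kernel $\R\lambda$ and is negative definite along $\Pi$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $y''$ have the form of a skeleton, but stop the last bang arc at the time $c$ where $y''=a$, and impose $y(c)=y'(c)=0$. After $c$, use the chain of Lemma~\ref{weight} for the weight $q(c+at)/q(c)$, with time scaled by $a$ and height by $a^3$.

Scale its certificate in the same way and multiply it by $q(c)$. Let $\hat p$ be the solution of $\hat p'''=q$ on $\R$ that agrees with it on the first arch. The jet of $\hat p$ at $c$ is analytic in the parameters and vanishes at $a=0$. Put
\[
\bar p(t)=\hat p(t)-\mu_1(c+a-t)+\tfrac12\mu_0(c-t)^2.
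\]

The unknowns are $\mu_0$, $\mu_1$ and the $n+1$ intercepts of the affine function $y''$ on the bang arcs. We impose $n+3$ equations: $y(t_0)$ and $y'(t_0)$ have their prescribed values, $\bar p$ takes equal values at the two ends of each of the first $n$ bang arcs, and $\bar p(t_3)=0$.

At $a=0$ we have $\bar p(c)=0$, so the equations on $\bar p$ say that $\bar p'$ has zero mean on every bang arc. They are the Lagrange conditions for minimizing $\int qy$ over skeletons with the two initial constraints, the Lagrangian being $\int\bar p'y''$. At $(0,A_0,\lambda^0)$ they are solved by the skeleton of Lemma~\ref{contact}, with $\bar p'=Q$. By~\eqref{pos}, $\mu_1=Q(t_4)>0$ and $\mu_0=Q'(t_4)>0$.

The knots are affine in the intercepts. The Hessian of the Lagrangian is therefore $\sum\Delta\,Q(t)\,(dt)^2$, summed over the knots $t$, where $\Delta$ is the jump of $y'''$ at $t$. The jerks of successive bang arcs alternate, and $Q$ changes sign once in each. So $\Delta\,Q(t)>0$ at every knot, as it is at $t_4$, and the Hessian is positive definite.

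To first order, a variation of the intercepts adds to $y''$ an arbitrary constant on each bang arc. The two constraints are thus independent. The bordered Hessian is invertible, and the implicit function theorem gives $y_\lambda$ and \emph{b)}.

\emph{Optimality.} Let $a>0$ be small. By~\eqref{strict}, $y_\lambda$ is decreasing before $c$ and satisfies~\eqref{cons} there. On the chain, $y_\lambda''=O(a)$, and $y_\lambda'\le a^2/2$ with equality at $c+a$. So $y_\lambda\in\mY(2)$.

Define a continuous function $p$ as follows. It is zero on the plateaus, and it has derivative $\bar p'$ on the bang arcs before $c$. It equals $\hat p-\mu_1(c+a-t)$ on $[c,c+a]$, and the certificate of the chain afterwards.

Like $Q$, the function $\bar p'$ has one simple zero in each bang arc and none on the plateaus. Also $p<0$ on $[c,c+a]$. Hence $y_\lambda''=-M\sgn\bar p'$ on the plateaus, and $y_\lambda'''=\sgn p$ on the rest of $[t_0,t^*]$. For $y\in\mY(2)$, integration by parts gives
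\begin{align*}
\int q(y-y_\lambda)={}&\int_{\rm plateaus}\big(M|\bar p'|+\bar p'y''\big)\\
&+\mu_0y(c)+\mu_1\big(\tfrac{a^2}2-y'(c+a)\big)\\
&+\int_{t_0}^{t^*}\big(|p|-py'''\big)\\
&+\sum_{i\ge1}\nu_iy(c_i)+\int_{t^*}^2qy.
\end{align*}
Every term is nonnegative. This proves optimality and \emph{a)}.

\emph{Curvature.} Optimality gives $\nabla h=\Phi(y_\lambda)$, and homogeneity puts $\lambda$ in the kernel of $\nabla^2h$. At $(0,A_0,\lambda^0)$, differentiating the Lagrange conditions gives
\[
\partial_\lambda\Phi(y_\lambda)=-DW^{-1}D^\top.
\]
Here $W$ is the Hessian of the Lagrangian and $D$ the differential of $\Phi$, both restricted to the $(n-1)$-dimensional tangent space of the constraints.

An element of $\ker D$ is a step function carried by the $n+1$ bang arcs and orthogonal to all polynomials of degree at most $n+1$. It is therefore zero. So $DW^{-1}D^\top$ has rank $n-1$ and kernel $\R\lambda^0$, which is transverse to $\Pi$. By continuity, \emph{c)} follows.
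\end{proof}

\subsection{Conclusion for $k=3$}\label{sec:end}
By Lemma~\ref{attach}, the equation
\begin{equation}\label{defV2}
\Phi(y_\lambda)=g(T)+Ve_1,\qquad\lambda\in\Pi,
\end{equation}
determines $\lambda(T)$ and $V(T)$, analytically in all parameters. At $a=0$, $A=A_0$, it is~\eqref{defV}. By Lemma~\ref{contact}, for every small $a>0$ and every $A$ close to $A_0$, we can choose $\gamma_0,\gamma_1,\beta_0,\beta_1$ and $T^*$ so that~\eqref{tune} and~\eqref{open} hold. Fix these data.

Let $\lambda^*=\lambda(T^*)$, and let $q^*>0$ be the value of its weight at $T^*$. The function $\eps(T)=t^*(\lambda(T))-T$ vanishes at $T^*$ with a negative derivative. By~\eqref{ratio},
\begin{equation}\label{gain}
V(T)=-(\mR+o(1))\,q^*\eps(T)^4.
\end{equation}
By~\eqref{defV2} and Lemma~\ref{attach}\,\emph{c)}, for $\lambda\in\Pi$ near $\lambda^*$,
\begin{equation}\label{conc}
h(\lambda)-\lambda^\top g(T)\le V(T)-C|\lambda-\lambda(T)|^2,
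\end{equation}
with equality at $\lambda=\lambda(T)$.

Let $a_i(\lambda)$ be the value of $y_\lambda''$ at the $i$-th contact, and let $\Theta=\lim a_i(\lambda^*)/\alpha^i$. The cost of stopping at time $T$ is
\[
E(\lambda,T)=\min_{y\in\mY(T)}\lambda^\top\Phi(y)-h(\lambda).
\]

\begin{lemma}\label{loss}
\emph{a)} For $(\lambda,T)$ near $(\lambda^*,T^*)$, some $y\in\mY(T)$ satisfies $|\Phi(y)-\Phi(y_\lambda)|\le C(t^*(\lambda)-T)_+^4$.

\emph{b)} Let $\lambda^i\to\lambda^*$ and $\eps_i=t^*(\lambda^i)-T_i$. For large $i$,
\begin{align*}
E(\lambda^i,T_i)&\le(R-\eta)q^*\eps_i^4&&\text{if }\eps_i\sim\xi_-\Theta\alpha^i,\\
E(\lambda^i,T_i)&\ge(R+\eta)q^*\eps_i^4&&\text{if }\eps_i\sim\xi_+\Theta\alpha^i.
\end{align*}
\end{lemma}
\begin{proof}
Replacing $y_\lambda$ after a late contact by a scaled finite chain preserves~\eqref{cons}.

For \emph{a)}, assume $T<t^*(\lambda)$, since otherwise $y_\lambda$ will do. By Lemma~\ref{weight}\,\emph{b)}, using $Y_0$ after a late contact $i$ saves at least the time $a_i\sigma_0/2$. It changes $\Phi$ by $O(a_i^4)$. Take the largest $i$ with $a_i\sigma_0/2\ge t^*(\lambda)-T$.

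For \emph{b)}, the uniformity in Lemma~\ref{weight}\,\emph{b)} gives $a_i(\lambda^i)\sim\Theta\alpha^i$. Rescale at contact $i$ as in that lemma. Costs are divided by $(1+o(1))q^*a_i^4$, the weight tends to $1$, and the final time tends to $\tau_\infty-\xi_\pm$.

In the first case, the chain of Lemma~\ref{osc}\,\emph{a)} eventually ends in time. Its extra cost tends to $L<(R-\eta)\xi_-^4$.

In the second case, every competitor $y$ eventually vanishes after $\tau_\infty-\sigma_+$. As $|y'''|\le1$, both $y$ and $y'$ are uniformly bounded on bounded intervals. By Lemma~\ref{attach}\,\emph{a)}, the extra cost of $y$ is at least its excess from contact $i-3$ on. This excess is $\mG(y)+o(1)$, uniformly in $y$, and Lemma~\ref{osc}\,\emph{b)} applies.
\end{proof}

Define $T_i^\pm$ by $\eps(T_i^\pm)=\xi_\pm\Theta\alpha^i$. Both sequences increase to $T^*$.

\subsubsection{The times $T_i^+$ are infeasible}
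Let $T=T_i^+$ and $\lambda=\lambda(T)$. For every $y\in\mY(T)$,
\[
\lambda^\top\big(\Phi(y)-g(T)\big)\ge V(T)+E(\lambda,T).
\]
For large $i$, the right side is positive by~\eqref{gain} and Lemma~\ref{loss}, since $\mR<R+\eta$. So $g(T)\notin\mK(T)$.

\subsubsection{The times $T_i^-$ are feasible}
We show that $g(T_i^-)$ is interior to $\mK(T_i^-)$ for large $i$. If not, along a subsequence there are unit vectors $\lambda^i\to\bar\lambda$ such that
\begin{equation}\label{sep}
(\lambda^i)^\top\big(\Phi(y)-g(T_i^-)\big)\ge0\quad\text{for all }y\in\mY(T_i^-).
\end{equation}
Insert the functions of Lemma~\ref{loss}\,\emph{a)} and let $i\to\infty$. For $\lambda$ near $\lambda^*$, this gives
\[
\bar\lambda^\top\big(\nabla h(\lambda)-\nabla h(\lambda^*)\big)\ge-C|\lambda-\lambda^*|^4.
\]
The first-order term must vanish, so $\bar\lambda\in\R\lambda^*$. For $\lambda\in\Pi$, homogeneity and strong concavity give
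\[
(\lambda^*)^\top\big(\nabla h(\lambda)-\nabla h(\lambda^*)\big)\ge C'|\lambda-\lambda^*|^2.
\]
Hence $\bar\lambda$ is a positive multiple of $\lambda^*$. We may thus rescale the $\lambda^i$ so that they lie in $\Pi$ and tend to $\lambda^*$.

Let $d=|\lambda^i-\lambda(T_i^-)|$ and $\eps=\eps(T_i^-)$. By~\eqref{conc} and~\eqref{sep},
\begin{equation}\label{last}
Cd^2\le V(T_i^-)+E(\lambda^i,T_i^-).
\end{equation}
By Lemma~\ref{loss}\,\emph{a)}, the right side is $O((\eps+d)^4)$. So $d=O(\eps^2)$, and $t^*(\lambda^i)-T_i^-\sim\eps$. Since $\mR>R-\eta$, Lemma~\ref{loss}\,\emph{b)} and~\eqref{gain} now make the right side of~\eqref{last} negative, a contradiction.

As $\mK$ increases and $g$ is continuous, all times slightly larger than $T_i^-$ are feasible too. These feasible intervals and the infeasible times $T_i^+$ both accumulate at $T^*$ from the left. There are therefore infinitely many components of positive length.

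\subsubsection{Return to the original units}
The constraints~\eqref{cons} correspond to
\[
m_0=-\beta_0M_3\delta^3,\quad M_1=\tfrac12M_3\delta^2a^2,\quad M_2=MM_3\delta.
\]
So $\delta$ and $a$ are small exactly when $M_2$ and $M_1/M_2^2$ are. On $\mY(2)$, $y$ and $y'$ are bounded independently of $\delta$. Hence $u=O(\delta^3)$ and $\dot u=O(\delta^2)$, and the bounds $M_0$ and $m_1$ are inactive for small $\delta$.

If $A$ is invertible, the translation $(x,u)\mapsto(x-A^{-1}Bu_e,\,u+u_e)$ preserves~\eqref{plant} and moves $m_0$ to any prescribed value. This proves \emph{ii)}.

\subsection{The case $k\ge4$}\label{sec:high}
We use Schoenberg's exponential splines~\cite{schoenberg}. For $b\in[-1,0)$, let $f_0(t)=b^{\lfloor t\rfloor}$, and let $f_j$ be the primitive of $f_{j-1}$ such that $f_j(t+1)=bf_j(t)$.

Each $f_j$ is positive on an interval $(z_j,z_j+1)$, with $z_0=0$ and $z_{j-1}<z_j<z_{j-1}+1$. Indeed, by induction, $f_j$ increases strictly on $[z_{j-1},z_{j-1}+1]$ between values of opposite signs. The $z_j$ are continuous in $b$. For $b=-1$, symmetry gives $z_j=j/2$. As $b\to0$, $f_j$ tends to $(t-1)^j/j!$ on $[0,1]$. So $z_j$ approaches the integers with the parity of $j$, which forces $z_j\to j$.

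Since $k\ge4$, some $b\in(-1,0)$ has $z_{k-1}=(k+1)/2$. Let $p=f_{k-1}$ for this $b$. Let $\mE(t)=f_k(t+(k+1)/2)$ for $b=-1$. This Euler spline satisfies $\mE(t+1)=-\mE(t)$ and attains its maximum exactly at the even integers. Moreover, $\sgn p=(-1)^{k+1}\mE^{(k)}$, and $p^{(k)}$ consists of masses of sign $(-1)^i$ at the integers $i$.

Take $M_j=-m_j=\|\mE^{(j)}\|_\infty$. As $I+e^A$ is invertible, the input $\mE$ has a response with $x(t+1)=-x(t)$. Let $X$ be its full state at $t=0$. Then $\mT(X,X)\supset\{2,4,\dots\}$.

Conversely, let $u$ steer $X$ to $X$ in time $T$. Extend it periodically and put $z=\mE-u$. The bounds give $(-1)^iz(i)\ge0$ and $z^{(k)}\mE^{(k)}\ge0$. The derivatives of $z$ of order less than $k$ vanish at $0$, and $p$ decays exponentially. Hence
\[
0\le\int_0^\infty p^{(k)}z=(-1)^k\int_0^\infty p\,z^{(k)}=-\int_0^\infty|p|\,|z^{(k)}|.
\]
So $u=\mE$, and $T$ is an even integer. This completes the proof of Theorem~\ref{main}.\hfill$\square$

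\section{Consequences for numerical methods}\label{sec:num}
The boundary states of Theorem~\ref{main}\,\emph{ii)} solve several equations. Any finite part of the phenomenon is nevertheless stable.

\begin{corollary}
Keep the plant, the bounds and the boundary values of $(u,\dot u,\ddot u)$ constructed for Theorem~\ref{main}\,\emph{ii)}. For every $N$, there is a nonempty open set of pairs $(x^0,x^f)$ for which $\mT$ has at least $N$ components.
\end{corollary}
\begin{proof}
Choose $2N$ alternating times among the $T_i^\pm$. At each of them, $g(T)$ is interior or exterior to the compact set $\mK(T)$. This set does not depend on $(x^0,x^f)$, while the point that must belong to it depends on them continuously.
\end{proof}

Thus the two-interval theorem of~\cite{brunet} has no counterpart for the LIP under these limits, even if two is replaced by a constant depending on the robot and a null set of pairs $(x^0,x^f)$ is discarded. Bisection still returns an endpoint of a feasible interval, but this need not be the feasible duration nearest to the request.

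Taking a chain of $n\ge2$ integrators as the plant gives a box-constrained chain of any order from five on whose inoperative intervals accumulate. Large bounds on the remaining states do not affect this, since the horizon is bounded. Finitely many systems of polynomial and real exponential equations have only finitely many isolated solutions~\cite{wilkie}. Listing all endpoints from a finite catalogue of profiles, as in~\cite{ruckig}, is therefore impossible in general at these orders.

The effect fades quickly. The times $T_i^\pm$ approach $T^*$ with ratio close to $\alpha\approx1/6$. By~\eqref{gain} and Lemma~\ref{loss}\,\emph{a)}, the target can be met within $O(|T-T^*|^4)$ at every $T$ near $T^*$. A planner with a fixed terminal tolerance thus sees no gap close enough to $T^*$.

\section{Conclusion}
For a controllable single-input plant of order at least two with real spectrum, the feasible durations form finitely many intervals for all data exactly when at most two derivatives of the input are bounded. With three, and suitable bounds, chattering makes the intervals accumulate at a finite duration, already for the one-dimensional LIP.

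Several questions remain. The bound $N(n)$ is not explicit. Our examples for $k=3$ use a non-symmetric rate limit, and we do not know whether this is necessary. First-order plants with $k=3$, which include the snap-limited axis, are not covered. For $k\ge4$, we have obtained infinitely many components only on an unbounded horizon.

\end{document}
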